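\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Counting the break dates that a choice of norm\\ can produce in functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mean break in functional data is commonly dated by maximizing a norm of the CUSUM process, and procedures differ in the norm they use. This paper asks how many dates one large sample can be made to yield. Every seminorm that is dominated by the $L^2$ norm and retains a fixed fraction of the break is allowed, and it may be chosen after seeing the data. For a small break $\delta$, the usual estimation error is of order $N=\|\delta\|^{-2}$. It is shown for independent errors with finite variance that only $N^{o(1)}$ dates can be produced, and that even the best of them misses the truth by $N^{1-o(1)}$. For Gaussian errors with any nonsingular covariance operator, the expected number of dates is determined up to powers of $\log N$. If the eigenvalues decay like $\ell^{-a}$, its logarithm is asymptotic to an explicit multiple of $(\log N)^{2/(a+2)}$, and this remains true for non-Gaussian errors with more than two moments.
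\end{abstract}

\section{Introduction}

This paper studies how far the estimated date of a structural break in functional data depends on the procedure used to find it. Many procedures maximize a norm or seminorm of the functional cumulative sum (CUSUM) process. Berkes et al.\ (2009), Aue et al.\ (2009) and Aston and Kirch (2012) worked with seminorms from functional principal components analysis (fPCA). Aue, Rice and S\"onmez (2018) used the $L^2$ norm and derived the limit distribution of the resulting fully functional estimator. Recent proposals for break analysis include covariance weighting (Kirch et al., 2026), ridge regularization (Zhao and Feng, 2026) and random projections (Xu and Rho, 2026).

The question considered here is suggested by Table 5.1 of Aue, Rice and S\"onmez (2018). It reports the fully functional estimator and ten fPCA estimators for temperature curves from eight stations. The confidence intervals are between 11 and 57 years long, yet the eleven estimators never name more than four different years at a station. How many years could be obtained if \emph{all} norms were tried? Could a suitable norm deliver a preferred year, or the true one?

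Without a restriction on the norm, the answer is trivial. In infinite dimensions the values of the CUSUM process are linearly independent, so every date wins for some norm. The only restriction imposed below is that a seminorm, scaled to be dominated by the $L^2$ norm, retains a fraction $r>0$ of the break. This changes the answer completely. Among the order $N=\|\delta\|^{-2}$ dates within the range of the estimation error, only $N^{o(1)}$ can be produced, and any prescribed date is among them with probability at most $N^{-1+o(1)}$. The precise growth is governed by the elementary symmetric functions of the covariance eigenvalues. The direction of the break and the fraction $r$ enter through one scalar equation.

The closest earlier work concerns convex hulls of random walks in $\mathbb R^d$. Baxter (1961) and Barndorff-Nielsen and Baxter (1963) counted their facets, building on Spitzer (1956). Kabluchko et al.\ (2017) found all expected face numbers. In particular, $m$ steps give about $2(\log m)^{d-1}/(d-1)!$ vertices. Formulas for volumes are in Vysotsky and Zaporozhets (2018) and Bolotin and Zaporozhets (2026). Pishchagina et al.\ (2023) used vertex counts to bound the number of candidate change points in a multivariate online algorithm. These counts give no information for functional data, where every point of the walk is a vertex. Here only the vertices exposed by a given convex set of directions are counted, by a formula that does not involve the dimension. No previous bound on the number of attainable dates in infinite dimensions appears to be available.

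Section \ref{sec:main} states the results and Section \ref{sec:conc} discusses their scope. All proofs are in the Appendix.

\section{Main results}\label{sec:main}

Let $H=L^2[0,1]$, with norm $\|\cdot\|$ and inner product $\ip\cdot\cdot$. The observations are
\[
X_i=\mu+\delta\,\mathbf 1\{i>k^*\}+\varepsilon_{i-k^*},\qquad i=1,\dots,n,
\]
where $k^*=\lfloor\theta n\rfloor$ and $\theta\in(0,1)$. Indexing the errors from the break does not affect the law of the sample, and it permits almost sure statements.

\begin{assumption}\label{as}
The errors $(\varepsilon_i\colon i\in\mathbb Z)$ are independent, identically distributed and centered, $\E\|\varepsilon_0\|^2<\infty$, and $\ip u{\varepsilon_0}$ has a continuous distribution for every $u\neq0$.
\end{assumption}

This assumption is in force throughout. The covariance operator $\Sigma$ of $\varepsilon_0$ is then injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. Write
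\[
\delta=\Delta h,\quad \|h\|=1,\qquad N=\lfloor\Delta^{-2}\rfloor,\qquad L=\log N .
\]
Limits are taken first as $n\to\infty$ and then as $\Delta\downarrow0$.

\subsection{The set of attainable dates}

Let $S^0_{n,k}=n^{-1/2}\sum_{i=1}^k(X_i-\bar X_n)$ and fix $r\in(0,1)$. Denote by $\mathcal P_r$ the set of seminorms $\nu$ on $H$ with
\[
\nu(x)\le\|x\|\quad(x\in H),\qquad \nu(\delta)\ge r\|\delta\|.
\]
The object of interest is
\[
\mathcal K_{n,r}=\Big\{k\colon \nu(S^0_{n,k})=\max_{1\le k'\le n}\nu(S^0_{n,k'})\ \text{ for some }\nu\in\mathcal P_r\Big\}.
\]
This set contains the fully functional estimator. It contains the fPCA estimator based on sample eigenpairs $(\hat\lambda_\ell,\hat\psi_\ell)$, $\ell\le d$, whenever $\sum_{\ell\le d}(\hat\lambda_d/\hat\lambda_\ell)\ip h{\hat\psi_\ell}^2\ge r^2$. More generally, it contains the outcome of any data-dependent choice from $\mathcal P_r$.

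Define a two-sided random walk in $H$ by $Z_0=0$ and
\[
Z_j-Z_{j-1}=\begin{cases}-\varepsilon_j-\theta\delta,&j\ge1,\\ -\varepsilon_j+(1-\theta)\delta,&j\le0.\end{cases}
\]
Let $U_r=\{u\in H\colon\|u\|\le1,\ \ip uh\ge r\}$ and
\[
D_r=\Big\{j\in\mathbb Z\colon \ip u{Z_j}=\max_{i\in\mathbb Z}\ip u{Z_i}\ \text{ for some }u\in U_r\Big\}.
\]
The single direction $u=h$ corresponds to the fixed break limit in Theorem 2.3 of Aue, Rice and S\"onmez (2018).

\begin{pro}\label{pr:lim}
Let $0<r<r'<1$. Almost surely, $D_r$ is finite and
\[
D_{r'}\subset\mathcal K_{n,r}-k^*\subset D_r\qquad\text{for all large }n.
\]
The first inclusion holds even if only Hilbert norms equivalent to $\|\cdot\|$ are allowed.
\end{pro}

It therefore suffices to study $D_r$. Below, $c$ and $C$ are positive constants that may depend on $r,\theta,h$ and the error law, but not on $\Delta$. Bounds are asserted for all sufficiently small $\Delta$.

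\subsection{Asymptotic properties of the number of dates}

\begin{theorem}\label{th:gen}
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that
\[
\E|D_r|\le C_\epsilon N^{\epsilon}\qquad\text{and}\qquad \sup_{j\in\mathbb Z}\Pb(j\in D_r)\le C_\epsilon N^{-1+\epsilon}.
\]
\end{theorem}

By the second bound, a date fixed in advance can rarely be obtained by tuning the norm. Summing over $j$ gives, for every $\epsilon>0$,
\[
\Pb\Big(\min_{j\in D_r}|j|\le N^{1-\epsilon}\Big)\to0 .
\]
Thus an oracle that knows $k^*$ and selects the best seminorm in $\mathcal P_r$ for the sample at hand cannot improve the rate $\|\delta\|^{-2}$ by any power.

To describe the growth of $|D_r|$, let $t=t(r)>0$ solve
\begin{equation}\label{eq:t}
\ip{(I+t\Sigma)^{-1}h}{h}=r^2 .
\end{equation}
The left side decreases strictly from $1$ to $0$, so $t(r)$ is unique and continuous in $r$. Put $e_0=1$ and
\[
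e_k=\sum_{\ell_1<\dots<\ell_k}\lambda_{\ell_1}\cdots\lambda_{\ell_k},\qquad F(x)=\sum_{k=0}^\infty\frac{x^k}{k!}\sqrt{e_k}.
\]

\begin{theorem}\label{th:gauss}
If the errors are Gaussian, then
\[
cL^{-2}F(\sqrt t\,L)\le\E|D_r|\le CL\,F(\sqrt t\,L).
\]
In particular, $\E|D_r|\le\exp(CL^{2/3})$, whatever the eigenvalues.
\end{theorem}

For the two standard types of eigenvalue decay, normality can be dropped.

\begin{theorem}\label{th:univ}
Assume $\E\|\varepsilon_0\|^p<\infty$ for some $p>2$, and let $\Delta\downarrow0$.

(a) If $\lambda_\ell\sim\kappa\ell^{-a}$ with $\kappa>0$ and $a>1$, then
\[
\log\E|D_r|\sim\frac{a+2}{2}\big(\kappa\,c_a^{\,a}\,t\,L^2\big)^{1/(a+2)},\qquad c_a=\frac{\pi/a}{\sin(\pi/a)}.
\]
Moreover, $cL^{2/(a+2)}\le\log|D_r|\le CL^{2/(a+2)}$ with probability tending to one.

(b) If $\lambda_\ell^{1/\ell}\to q\in(0,1)$, then
\[
\log\E|D_r|\sim\frac{(\log L)^2}{\log(1/q)}\qquad\text{and}\qquad\frac{\log|D_r|}{(\log L)^2}\stackrel{P}{\to}\frac1{\log(1/q)}.
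\]
\end{theorem}

Letting $a\downarrow1$ shows that the exponent $2/3$ in Theorem \ref{th:gauss} cannot be lowered. If the error curves are Brownian motions, part (a) reads
\[
\log\E|D_r|\sim(4t)^{1/4}\sqrt{\log N}.
\]
The slow and fast decays simulated by Aue, Rice and S\"onmez (2018), if continued indefinitely, correspond to $a=2$ and $q=1/9$.

Jensen's inequality in \eqref{eq:t} gives $t\ge(1-r^2)/(r^2\ip{\Sigma h}h)$, with equality if $h$ is an eigenfunction. Aue, Rice and S\"onmez (2018) showed that the fully functional estimator is most accurate when $\ip{\Sigma h}h$ is small. By part (a), the expected number of attainable dates grows especially fast for these same breaks.

\subsection{An exact formula}

The theorems rest on the following identity, which needs neither moments nor general position.

\begin{pro}\label{pr:exact}
Let $(R_j\colon j\ge0)$ be a random walk in $H$ with $R_0=0$, and let $U\subset H$ be nonempty, closed, bounded and convex. Let $V_m$ be the number of $j\in\{0,\dots,m\}$ with $\ip u{R_j}=\max_{0\le i\le m}\ip u{R_i}$ for some $u\in U$. Then
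\begin{equation}\label{eq:exact}
\E V_m=1+\sum_{k\ge1}\frac1{k!}\sum_{\substack{j_1,\dots,j_k\ge1\\ j_1+\dots+j_k\le m}}\frac{\rho(j_1,\dots,j_k)}{j_1\cdots j_k}.
\end{equation}
Here $\rho(j_1,\dots,j_k)$ is the probability that some $u\in U$ is orthogonal to all of $Y_1,\dots,Y_k$, where the $Y_i$ are independent and $Y_i$ has the law of $R_{j_i}$.
\end{pro}

For $U=U_r$, $\rho$ is the probability that $h$ is at distance at least $r$ from the span of $Y_1,\dots,Y_k$. In the Gaussian case it is roughly $(t^ke_k)^{1/2}$, which explains the function $F$.

\section{Conclusions}\label{sec:conc}

The norms that retain a fixed fraction of a small break form an infinite-dimensional family, but they produce very few dates, and none of these is close to the truth. A short list of dates across tuning parameters is thus to be expected even when the break is poorly localized. It should not be read as a substitute for a confidence interval.

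The rates involve $\log N$, so they are not numerical predictions for samples of a hundred curves. Independence is used through exchangeability, and serially dependent errors are not covered. In Theorem \ref{th:univ}(a) the constant is identified for the expected count, while for the typical count only the order of its logarithm is proved.

\appendix
\section{Proofs}

Put $\tau=r\Delta\min\{\theta,1-\theta\}$.

\subsection{Proof of Proposition \ref{pr:lim}}

Let $T_n(j)=-\sqrt n\,S^0_{n,k^*+j}$, and let $\bar\varepsilon_n$ be the mean of the errors in the sample. Direct calculation gives
\[
T_n(j)-T_n(0)=Z_j+j\eta_n,\qquad \eta_n=\bar\varepsilon_n+(\theta-k^*/n)\delta .
\]
By the strong law, almost surely $\eta_n\to0$ and $T_n(j)/n=f_n(j)\delta+o(1)$ uniformly in $j$, where $0\le f_n(j)\le f_n(0)\to\theta(1-\theta)$. The strong law also provides a finite random $J$ such that $\ip u{Z_j}<-\tau|j|/4$ for all $|j|>J$ and $u\in U_{r/2}$. In particular $D_r\subset[-J,J]$.

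Let $j$ maximize $\nu(T_n(\cdot))$ with $\nu\in\mathcal P_r$. By the Hahn--Banach theorem there is $u$ with $\ip u\cdot\le\nu$ and $\ip u{T_n(j)}=\nu(T_n(j))$. Then $\|u\|\le1$, and $j$ maximizes $i\mapsto\ip u{Z_i+i\eta_n}$. From $\ip u{T_n(j)}\ge\nu(T_n(0))$ it follows that $\ip uh\ge r-o(1)$, uniformly in $\nu$. Hence $|j|\le J$ for large $n$. If the same $j$ occurs for infinitely many $n$, a weak limit point of the corresponding vectors $u$ shows that $j\in D_r$. This proves the second inclusion.

Now let $j\in D_{r'}$. By Assumption \ref{as}, any finitely many of the $Z_i$ are almost surely affinely independent. A direction in $U_{r'}$ that selects $j$ can therefore be perturbed to some $u\in U_r$ for which $j$ is the only maximizer on $[-J,J]$. Let $A=(1-x)u\otimes u+xI$, with $x>0$ so small that $j$ is also the only maximizer of $\ip{A\delta}{Z_i}$ there. The norm $\nu=\ip{A\,\cdot}{\cdot}^{1/2}$ belongs to $\mathcal P_r$, so its maximizers eventually lie in $[-J,J]$. On this range
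\[
\nu(T_n(i))^2-\nu(T_n(0))^2=2n\theta(1-\theta)\ip{A\delta}{Z_i}+o(n).
\]
Hence $\nu$ eventually selects $j$. \qed

\subsection{Reduction to cycles}

Two classical facts are used.

\smallskip\noindent
(S) For $m$ real numbers, the number of orderings whose partial sums are all nonpositive equals the number of permutations whose cycle sums are all nonpositive. This follows from Spitzer (1956, Theorem 2.2).

\smallskip\noindent
(E) If two finite families of polyhedra in $H$ cover every point equally often, then every closed bounded convex set $U$ meets equally many members of each family.

\smallskip
Here a polyhedron is a finite intersection of closed half-spaces. To obtain (E), project onto the span of their normals. The image of $U$ is compact and convex. Then apply the Euler characteristic, the linear functional that equals one on the indicator of each nonempty compact convex set (Barvinok, 2002, Section I.7).

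\begin{proof}[Proof of Proposition \ref{pr:exact}]
Fix steps $x_1,\dots,x_m$, write $x_B=\sum_{i\in B}x_i$, and fix $J\subset\{1,\dots,m\}$. The following two collections have the same size:
\begin{itemize}
\item[(i)] pairs of orderings of $J$ and $J^c$ such that, for some $u\in U$, the partial sums of the $\ip u{x_i}$ are nonnegative along the first and nonpositive along the second;
\item[(ii)] pairs of permutations of $J$ and $J^c$ such that, for some $u\in U$, $\ip u{x_B}$ is nonnegative for all cycles $B$ of the first and nonpositive for all cycles of the second.
\end{itemize}
Indeed, (S) gives this when $U$ is a point, and (E) extends it to all $U$.

Sum over $J$. Reading the first ordering backwards shows that (i) adds up $V_m$ over all $m!$ orders of the steps. Collection (ii) adds up $W(\sigma)$ over all permutations $\sigma$. Here $W(\sigma)$ is the number of ways to attach signs to the cycles so that some $u\in U$ satisfies $\pm\ip u{x_B}\ge0$ for each cycle $B$ with sign $\pm$. By exchangeability, $\E V_m=\E W(\sigma)$ for an independent uniform $\sigma$.

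Next, $W(\sigma)$ equals the number of sets $\mathcal I$ of cycles for which $U$ meets $\{x_B\colon B\in\mathcal I\}^\perp$. This is a form of the region count of Zaslavsky (1975). For $U=\{u\}$ both numbers equal $2^z$, where $z$ counts the cycles with $\ip u{x_B}=0$, and (E) gives the general case. Finally, the expected number of ordered $k$-tuples of distinct cycles with lengths $j_1,\dots,j_k$ is $1/(j_1\cdots j_k)$ when $\sum j_i\le m$.
\end{proof}

From now on $U=U_r$ and $R_j=Z_j$. Every estimate below also holds for the walk $(Z_{-j}\colon j\ge0)$, which is obtained by changing the sign of the errors and replacing $\theta$ by $1-\theta$. For $A\subset\mathbb N$, let $\Lambda(A)$ be the right side of \eqref{eq:exact} with the inner sum taken over all $j_1,\dots,j_k\in A$. Let $\Lambda^-(A)$ be its analog for the second walk.

By independence, $\rho$ is submultiplicative when its arguments are split into groups. Hence
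\begin{equation}\label{eq:sub}
\Lambda(A\cup A')\le\Lambda(A)\Lambda(A'),\qquad \Lambda(A)\le\exp\Big(\sum_{j\in A}\rho(j)/j\Big).
\end{equation}
Since $\rho(j)\le\Pb(\|\varepsilon_1+\dots+\varepsilon_j\|\ge\tau j)\le CN/j$, it follows that
\begin{equation}\label{eq:tail}
\Lambda(\mathbb N)\le C\Lambda([1,N]).
\end{equation}

\begin{lemma}\label{le:red}
It holds that $c\,\E V_{\lfloor N/2\rfloor}\le\E|D_r|\le\Lambda(\mathbb N)+\Lambda^-(\mathbb N)$. Moreover, $\Pb(D_r\not\subset[-MN,MN])\le C/M$ for all $M\ge1$.
\end{lemma}

\begin{proof}
The upper bound follows from $|D_r\cap[0,m]|\le V_m$ and its analog on the left. The H\'ajek--R\'enyi--Chow inequality, applied to the squared norm of the partial sums, gives for $y,b>0$
\begin{equation}\label{eq:HR}
\Pb\big(\|\varepsilon_1+\dots+\varepsilon_l\|\ge y+bl\text{ for some }l\big)\le\sum_{l\ge1}\frac{\tr\Sigma}{(y+bl)^2}\le\frac{\tr\Sigma}{by}.
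\end{equation}
The last claim follows with $b=\tau/2$ and $y=\tau MN/2$.

For the lower bound take $y=M\sqrt N$, with $M$ a large constant. By \eqref{eq:HR}, with probability at least $1/2$ every $u\in U$ satisfies $\ip u{Z_j}<y$ for $j<0$ and $\ip u{Z_j-Z_N}<y$ for $j>N$. This event is independent of the steps $x_1,\dots,x_N$. When it occurs, a maximizer on $[0,N]$ that exceeds both end values by at least $y$ is a global maximizer.

To count such maximizers, apply the equality of (i) and (ii) with $m=N$ and with $U$ replaced by
\[
\{u\in U\colon\ip u{x_J}\ge y,\ \ip u{x_{J^c}}\le-y\}.
\]
This gives $\E|D_r|\ge\frac12\E W_y(\sigma)$, where $W_y$ counts the signings realized under these two additional constraints and $J$ is the union of the positive cycles.

Call a cycle $B$ with length in $(N/8,N/4]$ high if $\ip u{x_B}\ge y$ for all $u\in U$, and low if $\ip u{x_B}\le-y$ for all $u\in U$. These events occur if the centered sum divided by $|B|^{1/2}$ is within distance one of $M'h$ or $-M'h$, respectively, where $M'=(\sqrt8M+2)/r$. Each has probability at least $c$, by the central limit theorem and because $\mathcal N(0,\Sigma)$ charges every ball.

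Given a high and a low cycle, every realizable signing of the other cycles extends to one counted by $W_y$. There are fewer than $64$ such pairs, and the other cycles form a uniform permutation. Therefore
\[
\E W_y(\sigma)\ge\frac{c^2}{64}\sum_{N/8<j,j'\le N/4}\frac{\E V_{N-j-j'}}{jj'}.
\]
The bound follows since $\E V_m$ is nondecreasing by \eqref{eq:exact}.
\end{proof}

\subsection{Proof of Theorem \ref{th:gauss}}

Let $v=(I+t\Sigma)^{-1}h/r$ and $s^2=\ip{\Sigma v}v$. By \eqref{eq:t},
\[
h/r=v+t\Sigma v,\qquad\ip vh=r,\qquad\|v\|^2+ts^2=1 .
\]
For $u\in U$ this gives $t\ip u{\Sigma v}\ge1-\|v\|>0$, so by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:var}
\inf_{u\in U}\ip{\Sigma u}u>0.
\end{equation}
Let $P$ be the orthogonal projection onto $H_0=\{v,\Sigma v\}^\perp$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $P\Sigma P$ satisfy $\lambda_{\ell+2}\le\mu_\ell\le\lambda_\ell$ by the min-max principle. Also
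\begin{equation}\label{eq:ball}
v+sw\in U\qquad\text{for all }w\in H_0\text{ with }\|w\|^2\le t.
\end{equation}

For independent $G_i\sim\mathcal N(0,\Sigma)$ and $b\in\mathbb R^k$, put
\[
g_k(b;r)=\Pb\big(\operatorname{dist}(h,\operatorname{span}\{G_i-b_ih\colon i\le k\})\ge r\big).
\]
The next proof uses volumes of Gaussian images of a convex set, a device due to Tsirelson (1985).

\begin{lemma}\label{le:g}
For all $k\ge1$ and all $b$, $g_k(b;r)\le(t^{k-1}e_{k-1})^{1/2}$. If $|b|\le1$, then $g_k(b;r)\ge ck^{-2}(t^ke_{k+2})^{1/2}$, where $c$ does not depend on $k$ or $b$.
\end{lemma}

\begin{proof}
Let $\beta_k$ be $(2\pi)^{-k/2}$ times the volume of the unit ball of $\mathbb R^k$. The duplication formula gives
\[
ck^{-1/2}\le\beta_k^2\,k!=\frac{\Gamma((k+1)/2)}{\sqrt\pi\,\Gamma(k/2+1)}\le1 .
\]
Let $\mathbf M$ be the Gram matrix of $k$ independent copies of a centered Gaussian element with covariance eigenvalues $(\alpha_\ell)$. The Cauchy--Binet formula gives
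\begin{equation}\label{eq:CB}
\det\mathbf M=\sum_{|I|=k}\Big(\prod_{\ell\in I}\alpha_\ell\Big)(\det\mathbf N_I)^2,
\end{equation}
where each $\mathbf N_I$ is a standard Gaussian $k\times k$ matrix. Each $(\det\mathbf N_I)^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_k$ variables. Its mean is $k!$. Its expected logarithm is at least $\log k!-2\log k-2$, since $\E\log\chi_i^2\ge\log i-2/i$.

\emph{Upper bound.} An orthogonal transformation of $\mathbb R^k$ moves $b$ to the first axis and preserves the law of $(G_1,\dots,G_k)$. Dropping the first vector gives $g_k(b;r)\le g_{k-1}(0;r)$, with $g_0=1$. It remains to show $g_k(0;r)\le(t^ke_k)^{1/2}$.

Every $u\in H$ can be written as $u=yv/s+w$ with $\ip w{\Sigma v}=0$. Then $\ip uh/r=y/s+\ip wv$, so that
\[
r^{-2}\ip uh^2-\|u\|^2=ty^2+\ip wv^2-\|w\|^2 .
\]
On the event in question, this is nonnegative for some $u\ne0$ orthogonal to all $G_i$. As $\|v\|<1$, necessarily $y\ne0$, and $u$ can be rescaled so that $y=1$. The projection $w'$ of $w$ onto $v^\perp$ then satisfies $\|w'\|^2\le\|w\|^2-\ip wv^2\le t$.

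Put $\zeta_i=\ip v{G_i}/s$ and $G_i'=G_i-\zeta_i\Sigma v/s$. The vector $\zeta$ is standard normal and independent of the $G_i'$. Each $G_i'$ is orthogonal to $v$ and has covariance at most $\Sigma$. Now $0=\ip u{G_i}=\zeta_i+\ip{w'}{G_i'}$. So $\zeta$ lies in the ellipsoid $\{(\ip x{G_i'})_{i\le k}\colon\|x\|^2\le t\}$. Bounding the normal density by its maximum and using \eqref{eq:CB} for the $G_i'$ yields
\[
g_k(0;r)\le\beta_kt^{k/2}\,\E\sqrt{\det\mathbf M}\le\beta_kt^{k/2}\sqrt{k!\,e_k}\le(t^ke_k)^{1/2}.
\]

\emph{Lower bound.} The $PG_i$ are also independent of $\zeta$. Let $\mathbf M$ now be their Gram matrix. By \eqref{eq:ball}, the event occurs whenever $\zeta$ lies in the ellipsoid
\[
(r/s)b+\{(\ip w{PG_i})_{i\le k}\colon\|w\|^2\le t\}.
\]
The average of $|x|^2$ over this set is $r^2|b|^2/s^2+t\tr\mathbf M/(k+2)$. Jensen's inequality, applied first over the ellipsoid and then over $\mathbf M$, gives
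\[
\log g_k(b;r)\ge\log(\beta_kt^{k/2})+\tfrac12\E\log\det\mathbf M-\tfrac12(r^2/s^2+t\tr\Sigma).
\]
Let $\tilde e_k$ be the $k$th elementary symmetric function of $(\mu_\ell)$. Concavity of the logarithm in \eqref{eq:CB} shows that $\E\log\det\mathbf M\ge\log(k!\,\tilde e_k)-2\log k-2$. Removing the two smallest indices from each term of $e_{k+2}$ shows that $e_{k+2}\le(\tr\Sigma)^2\tilde e_k$. The bound follows.
\end{proof}

For Gaussian errors, $\rho(j_1,\dots,j_k)=g_k(b;r)$ with $b_i=\theta\Delta\sqrt{j_i}$. Since $\sum_{j\le N}1/j\le L+1$, Lemma \ref{le:g} gives
\[
\Lambda([1,N])\le1+(L+1)F\big(\sqrt t(L+1)\big)\le CL\,F(\sqrt tL).
\]
The last step uses $F'\le(\tr\Sigma)^{1/2}F$, which follows from $e_{k+1}\le e_k\tr\Sigma$. With Lemma \ref{le:red} and \eqref{eq:tail}, this proves the upper bound.

For the lower bound, keep in $\E V_{\lfloor N/2\rfloor}$ only the terms with $k\le L^{3/4}$ and $j_i\le N/(2L)$. For these terms $|b|\le1$ and $(\sum_{j\le N/(2L)}1/j)^k\ge cL^k$. As $k^2k!\le(k+2)!$,
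\begin{equation}\label{eq:low}
\E|D_r|\ge cL^{-2}\sum_{3\le k\le L^{3/4}}\frac{(\sqrt tL)^k}{k!}\sqrt{e_k}.
\end{equation}
Because $e_k\le(\tr\Sigma)^k/k!$, the terms of $F(\sqrt tL)$ with $k>L^{3/4}$ add up to $o(1)$. Those with $k\le2$ are of smaller order than the term $k=3$. So the sum in \eqref{eq:low} is asymptotic to $F(\sqrt tL)$. The same bound on $e_k$ gives
\[
F(x)\le\Big(\sum_{k\ge0}\frac{(Cx)^{2k/3}}{k!}\Big)^{3/2}=\exp\big(\tfrac32(Cx)^{2/3}\big),
\]
which proves the last claim. \qed

\subsection{Proof of Theorem \ref{th:gen}}

The next lemma is a variant of the factorization identities for exit times of Mogulskii and Pecherskii (1977) and Greenwood and Shaked (1977).

\begin{lemma}\label{le:cone}
For every random walk $(R_l)$ in $H$ started at zero and every closed convex cone $K$,
\[
q_m:=\Pb(R_1,\dots,R_m\in K)\le6\exp\Big(-\sum_{l=1}^m\frac{\Pb(R_l\notin K)}l\Big).
\]
\end{lemma}

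\begin{proof}
Call a word of steps admissible if all its partial sums lie in $K$. The empty word is admissible, and so are prefixes and concatenations of admissible words. The \emph{head} of a nonempty admissible word is its shortest nonempty prefix whose removal leaves an admissible word.

If a nonempty word $\mathsf a$ and a word $\mathsf b$ are admissible, then $\mathsf a$ is the head of $\mathsf{ab}$ exactly when it is its own head. Hence $q_m=\sum_{i=1}^mf_iq_{m-i}$, where $f_i$ is the probability that a word of length $i$ is admissible and its own head. The generating functions satisfy $Q=1/(1-f)$, so $xQ'/Q=xf'Q$. The coefficient of $x^l$ in $xf'Q$ is the expected head length of a word of length $l$, counted as zero for inadmissible words.

Place the $l$ steps on a circle and mark the starting points that give admissible words. If $\mathsf{ab}$ is admissible, then $\mathsf b$ is admissible exactly when $\mathsf{ba}$ is. So each head runs from one mark to the next. The head lengths therefore add up to $l$ if there is a mark, and a mark requires $R_l\in K$. By cyclic invariance, the coefficient is at most $\Pb(R_l\in K)$. Integration gives
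\[
(1-x)Q(x)\le\exp\Big(-\sum_{l\ge1}\frac{x^l}{l}\Pb(R_l\notin K)\Big),\qquad0\le x<1.
\]
Take $x=1-1/m$. The left side is at least $q_m/2$, and $x^l\ge1-l/m$.
\end{proof}

Let $0<\epsilon<1/2$. Choose $k_0$ with $(t^{k_0-1}e_{k_0-1})^{1/2}<\epsilon^{k_0}$. The set of $k_0$-tuples in $H$ whose span has distance at least $r$ from $h$ is closed, and $\theta\Delta\sqrt j\in[0,1]$ for $j\le N$. The central limit theorem, the portmanteau theorem along subsequences and Lemma \ref{le:g} thus give $j_0$, independent of $\Delta$, such that
\[
\rho(j_1,\dots,j_{k_0})\le\epsilon^{k_0}\qquad\text{whenever all }j_i\in[j_0,N].
\]
By submultiplicativity, $\rho(j_1,\dots,j_k)\le\epsilon^{k-k_0}$ on this range for every $k$. Hence $\Lambda([j_0,N])\le\epsilon^{-k_0}\exp(\epsilon(L+1))$. Now \eqref{eq:sub} and \eqref{eq:tail} give $\Lambda(\mathbb N)\le C_\epsilon N^\epsilon$, and Lemma \ref{le:red} proves the first claim.

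Relative to its value at $j$, the mean of the walk $l$ steps away is at least $-\theta l\Delta$ on the right and $-(1-\theta)l\Delta$ on the left, as a multiple of $h$. Since $\ip uh>0$ on $U$, stationarity of the errors gives $\Pb(j\in D_r)\le\Pb(0\in D_r)$.

Let $E_+$ be the event that some $u\in U$ has $\ip u{Z_i}\le0$ for all $i\ge1$, and define $E_-$ likewise for $i\le-1$. Then $\Pb(0\in D_r)\le\Pb(E_+)\Pb(E_-)$. By the equality of (i) and (ii) with $J=\emptyset$, $\Pb(E_+)$ is at most the probability that
\[
\{u\in U\colon\ip u{x_B}\le0\text{ for all cycles }B\text{ of }\sigma\}
\]
is nonempty, where $\sigma$ is a uniform permutation of $m$ steps.

Suppose it is nonempty. Take its point of least norm, and let $\mathcal I$ be the set of cycles whose constraint holds there with equality. The other constraints are strict. By convexity, this point is also the point $u_{\mathcal I}$ of least norm in $U\cap\{x_B\colon B\in\mathcal I\}^\perp$, which depends only on the cycles in $\mathcal I$.

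Take a union bound over $\mathcal I$, condition on its cycles and their steps, and apply (S) in the direction $u_{\mathcal I}$ to the remaining steps. This bounds $\Pb(E_+)$ by the right side of \eqref{eq:exact} with each term multiplied by $\bar q_{m-\sum j_i}$, where
\[
\bar q_l=\sup_{u\in U}\Pb(\ip u{Z_i}\le0,\ 1\le i\le l).
\]
Letting $m\to\infty$ gives $\Pb(E_+)\le\Lambda(\mathbb N)\,\bar q_N$ by dominated convergence.

By the central limit theorem in $H$ and \eqref{eq:var}, $\Pb(\ip u{Z_l}>0)\to1/2$ uniformly in $u\in U$ as $l\to\infty$ and $l/N\to0$. Lemma \ref{le:cone} therefore gives $\bar q_N\le C_\epsilon N^{-1/2+\epsilon}$. The same argument applies to $E_-$, so $\Pb(0\in D_r)\le C_\epsilon N^{-1+4\epsilon}$. \qed

\subsection{Proof of Theorem \ref{th:univ}}

\begin{lemma}\label{le:F}
In case (a), $e_k^{1/k}\sim\kappa(\mathrm e\,c_a/k)^a$ and $\log F(x)\sim\frac{a+2}2(\kappa c_a^{\,a}x^2)^{1/(a+2)}$ as $x\to\infty$. In case (b), $\log F(x)\sim(\log x)^2/\log(1/q)$.
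\end{lemma}

\begin{proof}
(a) Let $\Pi(z)=\prod_\ell(1+z\lambda_\ell)=\sum_ke_kz^k$. The numbers $e_kz^k/\Pi(z)$ form the law of a sum of independent Bernoulli variables with mean
\[
m(z)=\sum_\ell\frac{z\lambda_\ell}{1+z\lambda_\ell}\sim(\kappa z)^{1/a}\int_0^\infty\frac{dy}{1+y^a}=c_a(\kappa z)^{1/a}.
\]
Also $\log\Pi(z)=\int_0^zm(y)\,dy/y\sim a\,m(z)$. Choose $z$ with $m(z)=k$. An integer mean of such a sum is a mode (Darroch, 1964; infinite sums follow by truncation), and the variance is at most $k$. Thus $ck^{-1/2}\le e_kz^k/\Pi(z)\le1$, which gives the first claim.

With $X=x(\kappa c_a^{\,a})^{1/2}$, the $k$th term of $F(x)$ is then $[(1+o(1))X(\mathrm e/k)^{(a+2)/2}]^k$. The terms are largest near $k=X^{2/(a+2)}$ and decay geometrically beyond a multiple of this value. This gives the second claim.

(b) From $\prod_{i\le k}\lambda_i\le e_k\le\prod_{i\le k}\sum_{\ell\ge i}\lambda_\ell$ it follows that $\log e_k\sim-\frac12k^2\log(1/q)$. It remains to maximize $k\log x-\frac14k^2\log(1/q)$ over $k$.
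\end{proof}

In both cases $\exp(-C\ell)\le\lambda_\ell\le C\ell^{-a}$, where in case (b) the exponent $a>1$ may be chosen arbitrarily large. By Lemma \ref{le:F}(a) and monotonicity, $e_k\le(Ck^{-a})^k$.

\begin{lemma}\label{le:coup}
There is $\alpha>0$ such that each $\xi_j=j^{-1/2}(\varepsilon_1+\dots+\varepsilon_j)$ can be coupled with $G\sim\mathcal N(0,\Sigma)$ so that $\Pb(\|\xi_j-G\|>Cj^{-\alpha})\le Cj^{-\alpha}$.
\end{lemma}

\begin{proof}
The argument is standard. Assume $p\le3$, and put $\eta=j^{-\alpha}$, $d=\lceil\eta^{-3/(a-1)}\rceil$ and $\varsigma^2=\eta^3/d$. The components of $\xi_j$ and $G$ beyond the first $d$ eigenfunctions exceed $\eta$ in norm with probability $O(\eta)$.

For a Borel set $A\subset\mathbb R^d$, let $f$ be the indicator of its $\eta$-neighborhood convolved with $\mathcal N(0,\varsigma^2I)$. Then $f\ge1-\eta$ on $A$ and $f\le\eta$ outside the $2\eta$-neighborhood of $A$. The second and third derivatives of $f$ have operator norms $O(\varsigma^{-2})$ and $O(\varsigma^{-3})$, uniformly in $d$. By Lindeberg's replacement method, the expectations of $f$ under the two projected laws differ by $O(\varsigma^{-p}j^{1-p/2})$. This is $O(\eta)$ if $\alpha$ is small. So the Prokhorov distance is $O(\eta)$, and Strassen's theorem supplies the coupling.
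\end{proof}

\emph{Step 1: comparison with the Gaussian case.} Fix $4/(a+4)<\gamma<\gamma'<1$ and $0<r_-<r<r_+<1$, and write $t_\pm=t(r_\pm)$. For all $x\ge x_0$, $k\le x^\gamma$ and $j_1,\dots,j_k\ge\exp(x^{\gamma'})$,
\begin{equation}\label{eq:comp}
g_k(b;r_+)-\exp(-cx^{\gamma'})\le\rho(j_1,\dots,j_k)\le g_k(b;r_-)+\exp(-cx^{\gamma'}),
\end{equation}
where $b_i=\theta\Delta\sqrt{j_i}$ and $x_0$ does not depend on $\Delta$.

To see this, let $\mathbf Y,\mathbf G\colon\mathbb R^k\to H$ have columns $Y_i/\sqrt{j_i}$ and $G_i-b_ih$. Put $\eta=\exp(-\alpha x^{\gamma'})$. By Lemma \ref{le:coup}, they can be coupled so that $\|\mathbf Y-\mathbf G\|\le C\sqrt k\,\eta$ outside an event of probability $Ck\eta$.

Projection onto the first $k$ eigenfunctions shows that the least singular value $s_{\min}(\mathbf G)$ is at least $\sqrt{\lambda_k}$ times that of a $k\times k$ matrix with independent normal entries of unit variance. The latter is at least $k^{-1/2}$ times the least distance from a column to the span of the others. It therefore exceeds $\sqrt\eta$ outside an event of probability $k^{3/2}\sqrt\eta$.

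As $\lambda_k\ge\exp(-Cx^\gamma)$, outside these events $\|\mathbf Y-\mathbf G\|\le\epsilon_x\,s_{\min}(\mathbf G)$ with $\epsilon_x\to0$. The projections of $h$ onto the two ranges have norm at most one. So the distances from $h$ to the two ranges differ by at most $\epsilon_x/(1-\epsilon_x)$. This proves \eqref{eq:comp}.

\emph{Step 2: upper bound.} Let $A_x=[\exp(x^{\gamma'}),\exp x]$ and $k_0=\lfloor x^\gamma\rfloor$. In $\Lambda(A_x)$, the error terms from \eqref{eq:comp} with $k\le k_0$ contribute at most $k_0(x+1)^{k_0}\exp(-cx^{\gamma'})=o(1)$.

For $k=k_0$, Lemma \ref{le:g} and \eqref{eq:comp} give $\rho\le(Ck_0^{-a/2})^{k_0}$. For $k>k_0$, submultiplicativity then gives $\rho\le(Ck_0^{-a/2})^{k/2}$. These terms contribute at most $\sum_{k>k_0}(Cx^{1-\gamma-a\gamma/4})^k=o(1)$. Hence, as in the Gaussian case,
\[
\Lambda(A_x)\le Cx\,F(\sqrt{t_-}\,x),\qquad x\ge x_0 .
\]
Apply this with $x=L_i=L^{(\gamma')^i}$, $i\ge0$. By \eqref{eq:sub},
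\[
\log\Lambda([1,N])\le C+\sum_{i\colon L_i\ge x_0}\log\big(CL_i\,F(\sqrt{t_-}\,L_i)\big).
\]
In case (a), the sum is asymptotic to its first term, and it remains to let $r_-\uparrow r$. In case (b), it is at most $(1+o(1))/(1-\gamma'^2)$ times its first term, and $\gamma'$ can be made arbitrarily small. With Lemmas \ref{le:red} and \ref{le:F} and \eqref{eq:tail}, this proves the upper bounds for $\log\E|D_r|$. Markov's inequality gives those for $\log|D_r|$.

\emph{Step 3: lower bound for the mean.} Repeat the derivation of \eqref{eq:low} with $k\le L^\gamma$ and $j_i\in[\exp(L^{\gamma'}),N/(2L)]$, using \eqref{eq:comp} with $x=L$. The harmonic sum over this range is $\tilde L\sim L$. The error terms contribute $o(1)$. So do the terms of $F(\sqrt{t_+}\tilde L)$ with $k>L^\gamma$, because $\gamma(1+a/2)>1$. Therefore
\[
\E|D_r|\ge cL^{-2}F(\sqrt{t_+}\,\tilde L).
\]
Now apply Lemma \ref{le:F} and let $r_+\downarrow r$.

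\emph{Step 4: lower bound in probability.} Let $u,u'\in U$, let $\omega$ be the angle between $\Sigma^{1/2}u$ and $\Sigma^{1/2}u'$, and let $K=\{x\colon\ip ux\ge0,\ \ip{u'}x\ge0\}$. Suppose $j$ maximizes both $\ip u{Z_\cdot}$ and $\ip{u'}{Z_\cdot}$. Since $\delta\in K$, the two independent walks
\[
l\delta+\sum_{i=j+1}^{j+l}\varepsilon_i\qquad\text{and}\qquad l\delta-\sum_{i=j-l+1}^{j}\varepsilon_i,\qquad l\ge1,
\]
stay in $K$. By Lemma \ref{le:coup} and \eqref{eq:var}, each lies in $K$ at time $l\le N$ with probability at most
\[
\frac12-\frac\omega{2\pi}+C\big(l^{-\alpha}+\sqrt{l/N}\big).
\]
Lemma \ref{le:cone} therefore gives, uniformly in $j,u,u'$,
\begin{equation}\label{eq:pair}
\Pb(j\text{ maximizes both})\le CN^{-1-\omega/\pi}.
\end{equation}

Restrict $w$ in \eqref{eq:ball} to the span of the first $k$ eigenfunctions of $P\Sigma P$, with coordinates $w_\ell$. Then $z=(\sqrt{\mu_\ell}\,w_\ell)_{\ell\le k}$ ranges over an ellipsoid $\mathcal E$ with semi-axes $\sqrt{t\mu_\ell}$. For two such directions, $\omega$ is the angle between $(1,z)$ and $(1,z')$. Hence $\omega\ge|z-z'|/(1+t\lambda_1)$.

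Let $\pi_j$ be the fraction of the volume of $\mathcal E$ whose directions have smallest maximizer $j$. By \eqref{eq:pair}, Fubini's theorem and integration of $\exp(-cL|z-z'|)$ over $z'\in\mathbb R^k$,
\[
\E\sum_{|j|\le LN}\pi_j^2\le CL\,\frac{k!\,(cL)^{-k}}{\prod_{\ell\le k}\sqrt{t\mu_\ell}},
\]
with constants that do not depend on $k$. By Lemma \ref{le:red}, $D_r\subset[-LN,LN]$ with probability $1-O(1/L)$. On this event $|D_r|\sum_{|j|\le LN}\pi_j^2\ge1$, by the Cauchy--Schwarz inequality. Markov's inequality now shows that, with probability $1-O(1/L)$,
\[
|D_r|\ge L^{-2}\prod_{\ell=1}^k\frac{cL\sqrt{\lambda_{\ell+2}}}{\ell}.
\]
In case (a), take $k=\lfloor c'L^{2/(a+2)}\rfloor$ with $c'$ so small that every factor is at least $2$. In case (b), take $k=\lfloor2\log L/\log(1/q)\rfloor$. The logarithm of the right side is then asymptotic to $(\log L)^2/\log(1/q)$. \qed

\end{document}
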